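# Regularized reconstruction of reduced network models under semialgebraic constraints: almost sure convergence of transfer functions without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the $H^2$ optimal reconstruction of a structure-preserving reduced model of a stable network system. Sato's convergence theorem for this problem assumes diagonalizable state matrices and iterates that stay in a compact set. We show that compactness can be impossible: for suitable constraints and an open set of original systems, no descent method started from a good model converges to a stationary point. We then add a slowly vanishing quadratic term with a random center to Sato's cyclic block proximal gradient method. Suppose that the convex constraints and penalties are semialgebraic. For every stable original system, almost every center, and every initial model, the reduced transfer functions converge in the $H^2$ and $H^\infty$ norms at an algebraic rate. The stationarity residual of the unregularized problem tends to zero, and the matrices either converge to a stationary point or tend to infinity. We do not assume diagonalizability, bounded iterates, or the existence of a minimizer. The results extend to state matrices optimized over a closed convex semialgebraic set with uniformly bounded resolvents. For a general unbounded set of this kind, the convergence is uniform on bounded frequency intervals.

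**Index Terms**—Model reduction, network system, semialgebraic optimization

## I. INTRODUCTION

A reduced model of a network is easiest to interpret when its nodes, edges, actuators, and sensors correspond to those of the original network. Consider a stable network system

$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t) \tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. Clustering and Kron reduction [3], [4] produce such a model,

$$
\dot x_r(t)=A_rx_r(t)+B_ru(t),\qquad y_r(t)=C_rx_r(t), \tag{2}
$$

with $x_r(t)\in\mathbb R^r$. However, they do not minimize the $H^2$ error.

To improve a given model $(\tilde A_r,\tilde B_r,\tilde C_r)$, Sato [1] optimizes $B_r$, $C_r$, and the shift $\alpha$ in $A_r=\tilde A_r+\alpha I_r$ by a cyclic block proximal gradient (CBPG) method. The main result, [1, Theorem 3], assumes that $A$ and $\tilde A_r$ are diagonalizable and that the iterates lie in a compact set. Its proof shows that limit points are stationary, and [1] notes that compactness is hard to guarantee. For positive networks, [2, Theorem 4] also optimizes the entries of $A_r$, and it again assumes bounded iterates.

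Boundedness is likewise assumed in the Kurdyka–Łojasiewicz analysis of block methods [5] and in recent work on alternating methods for matrix polynomials [6]. The analysis in [7] assumes bounded gradient trajectories instead. Without such assumptions, [8] shows that a definable gradient flow converges or tends to infinity, and that in the latter case the objective value tends to an asymptotic critical value. This does not say whether the model represented by the diverging parameters converges. The question matters because structured factorization problems need not have minimizers [9], [10].

In this paper, we answer it for a regularized CBPG method. There are four contributions.

(i) Suppose that the convex terms in the problem of [1] are semialgebraic, as the support constraints and $l_1$ penalties considered there are. For almost every center of the regularization and every initial model, the whole sequence of reduced transfer functions converges in $H^2$ and $H^\infty$ at an algebraic rate (Theorem 3). No stable original system is excluded, and neither compactness nor diagonalizability is assumed. The method has a single loop and an explicit schedule that is independent of the data.

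(ii) Under the same assumptions, the iterates follow one of finitely many semialgebraic curves. They converge to a stationary point or tend to infinity. In both cases, the stationarity residual tends to zero even after multiplication by the norm of the iterate.

(iii) Under the same assumptions, one additional random trial per iteration and a slower schedule give more. Almost surely, the matrices converge if and only if a global minimizer exists, and then they converge to one (Corollary 2).

(iv) We give two examples in which a nonempty sublevel set contains no stationary point. One has the support constraints of [1], and the other persists under perturbations of (1). Hence the divergent case in (ii) cannot be removed.

Several ingredients are known. Slowly vanishing regularization is classical for convex problems [11], and random centers come from probability-one homotopies [12]. Generic finiteness of stationary points is proved in [13], and related tangency varieties are used in [14]. We also use Puiseux expansions with parameters [15], in the spirit of work on asymptotic critical values [16]. The new step is to extract estimates whose exponents do not depend on the problem, and to deduce that a nonconvex descent method eventually follows a single curve, even an unbounded one.

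Section II states the problem, and Section III analyzes its regularization. Section IV gives the algorithm and the main theorem. Section V contains the examples, and Section VI concludes.

**Notation:** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, also on tuples of matrices. For a stable, strictly proper $H$,

$$
\|H\|_{H^2}^2:=\frac1{2\pi}\int_{\mathbb R}|H(\mathrm i\omega)|^2d\omega,\qquad \|H\|_{H^\infty}:=\sup_{\operatorname{Re}s\ge0}\sigma_{\max}(H(s)).
$$

The indicator function of $S$ is $\mathcal I_S$, and $\operatorname{prox}_g(x):=\arg\min_z\{g(z)+\frac12|z-x|^2\}$. The letter $K$ denotes positive constants that may change from line to line and do not depend on $k$ or $\lambda$. Standard semialgebraic facts are listed in Appendix A.

## II. PROBLEM SETTING

### A. Assumptions

**(A1)** The matrix $A$ is stable. The set $S\subset\mathbb R^{r\times r}$ is nonempty, closed, and convex, and consists of stable matrices. There is $\kappa$ such that $R(s):=(sI_r-A_r)^{-1}$ satisfies

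$$
\|R\|_{H^2}\le\kappa,\qquad\|R\|_{H^\infty}\le\kappa\qquad(A_r\in S). \tag{3}
$$

**(A2)** The functions $g_B:\mathbb R^{r\times m}\to[0,\infty]$ and $g_C:\mathbb R^{p\times r}\to[0,\infty]$ are proper, closed, and convex.

**(A3)** The set $S$ and the functions $g_B$ and $g_C$ are semialgebraic.

The problem of [1] corresponds to the *shift set*

$$
S=\{\tilde A_r+\alpha I_r\mid\alpha\le-\operatorname{Re}\mu_1-\epsilon\}=\{\bar A-\tau I_r\mid\tau\ge0\}. \tag{4}
$$

Here $\mu_1$ is an eigenvalue of $\tilde A_r$ with the largest real part, $\epsilon>0$, and $\bar A:=\tilde A_r-(\operatorname{Re}\mu_1+\epsilon)I_r$. Condition (3) holds because neither norm increases with $\tau$.

Condition (3) also holds for compact sets of stable matrices, such as the box in [2]. It holds as well for subsets of $\{A_r+A_r^\top\preceq-2\epsilon I_r\}$, which allow unbounded edge weights of either sign.

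### B. Optimization problem

Let $z=(z_A,z_B,z_C)=(A_r,B_r,C_r)\in\mathbb R^N$, where $N:=r(r+m+p)$. Let $G$ and $G_z$ be the transfer functions of (1) and (2), and put $g_A:=\mathcal I_S$.

**Problem 1:** Minimize $h:=f+g$, where

$$
f(z):=\tfrac12\|G-G_z\|_{H^2}^2,\qquad g(z):=g_A(A_r)+g_B(B_r)+g_C(C_r), \tag{5}
$$

and $h:=+\infty$ outside $\operatorname{dom}g$.

For (4), this objective differs from that of [1] by a constant. On the open set where $A_r$ is stable, $f$ is rational. As recalled in [1],

$$
\nabla_Af=QP+Y^\top X,\qquad\nabla_Bf=QB_r+Y^\top B,\qquad\nabla_Cf=C_rP-CX,
$$

where

$$
\begin{aligned}
AX+XA_r^\top+BB_r^\top&=0,&A^\top Y+YA_r-C^\top C_r&=0,\\
A_rP+PA_r^\top+B_rB_r^\top&=0,&A_r^\top Q+QA_r+C_r^\top C_r&=0.
\end{aligned}
$$

We write $\partial h:=\nabla f+\partial g$ and call $z$ *stationary* if $0\in\partial h(z)$. For (4), this is the stationarity condition of [1].

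We need the following chain rule. If $z(\cdot)$ is a differentiable map from an open set into $\operatorname{dom}g$ and $h\circ z$ is differentiable, then

$$
D(h\circ z)(t)=\xi^\top Dz(t)\qquad\text{for all }\xi\in\partial h(z(t)). \tag{6}
$$

Indeed, for $\eta\in\partial g(z(t))$, the differentiable function $t'\mapsto g(z(t'))-\langle\eta,z(t')\rangle$ has a minimum at $t$.

### C. Regularized problem

For a center $\theta\in\mathbb R^N$ and a weight $\lambda>0$, define

$$
h_{\theta,\lambda}(z):=h(z)+\frac\lambda2|z-\theta|^2. \tag{7}
$$

Its stationary points are the solutions of $\lambda(\theta-z)\in\partial h(z)$. Consequently, an approximate stationary point for one center is an exact stationary point for another center. This is why the next section treats a whole neighborhood of centers.

## III. THEORETICAL ANALYSIS

### A. Lipschitz constants

**Lemma 1:** Assume (A1), and let $\beta:=|B_r||C_r|$. On $\{z\mid A_r\in S\}$, each gradient $\nabla_\ell f$, $\ell\in\{A,B,C\}$, is Lipschitz in the block $z_\ell$, with constants

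$$
L_A:=3\kappa^4\beta^2+2\kappa^3\beta\|G\|_{H^2},\qquad L_B:=|Q|,\qquad L_C:=|P|. \tag{8}
$$

On the same set,

$$
\|DG_z\|\le K(1+|z|)^2,\qquad\|\nabla^2f(z)\|+L_A+L_B+L_C\le K(1+|z|)^4, \tag{9}
$$

where $DG_z$ is regarded as a linear map into either $H^2$ or $H^\infty$.

**Proof:** The constants $L_B$ and $L_C$ follow from the gradient formulas, as in [1, Theorem 1].

The first two derivatives of $G_z$ with respect to $A_r$ in a direction $\Delta$ are $C_rR\Delta RB_r$ and $2C_rR\Delta R\Delta RB_r$. By (3), their norms are at most $\kappa^2\beta|\Delta|$ and $2\kappa^3\beta|\Delta|^2$. Since $\|G_z\|_{H^2}\le\kappa\beta$,

$$
|D_A^2f[\Delta,\Delta]|\le\big(\kappa^4\beta^2+2\kappa^3\beta(\|G\|_{H^2}+\kappa\beta)\big)|\Delta|^2=L_A|\Delta|^2.
$$

Convexity of $S$ gives the Lipschitz property.

Every derivative of $G_z$ of order at most two is a finite sum of products containing one to three resolvents, at most one $B_r$, and at most one $C_r$. Its norm is therefore at most $K(1+|z|)^2$. Together with $|Q|\le\operatorname{tr}Q\le\kappa^2|C_r|^2$ and $|P|\le\kappa^2|B_r|^2$, this gives (9). $\square$

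The constant $L_A$ replaces [1, (43)] and needs no diagonalization. For the compact set used in [2], a bound of the same form is [2, Theorem 3]. Any upper bound for $\|G\|_{H^2}$ may be used in (8).

### B. Stationary points of the regularized problem

The next lemma is a version of the Puiseux theorem with parameters [15]. Appendix B contains a proof.

**Lemma 2:** Let $\phi:\mathbb R^N\times(0,1)\to\mathbb R$ be semialgebraic. There is a nonzero polynomial $\Pi$ with the following property. If $\Pi(\bar\theta)\ne0$, then there are an open ball $U$ centered at $\bar\theta$ and $\bar\lambda\in(0,1)$ such that, on $U\times(0,\bar\lambda)$, either $\phi\equiv0$ or

$$
\phi(\theta,\lambda)=\lambda^qw(\theta,\lambda^{1/d}). \tag{10}
$$

Here $q\in\mathbb Q$, $d$ is a positive integer, $w$ is real analytic near $(\bar\theta,0)$, and $w(\bar\theta,0)\ne0$.

After shrinking $U$ and $\bar\lambda$, we obtain two consequences of (10).

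- **(P1)** The function $\phi$ is smooth, has constant sign, and satisfies $|\nabla_\theta\phi|\le K|\phi|$.
- **(P2)** If $\phi(\bar\theta,\lambda)$ is bounded as $\lambda\downarrow0$, then $q\ge0$, and so $|\lambda\partial_\lambda\phi|\le K\lambda^\gamma$ for some $\gamma>0$.

Applied to a semialgebraic function of $\lambda$ alone, the lemma gives two possibilities as $\lambda\downarrow0$. The function either converges with error $O(\lambda^\gamma)$, or is asymptotic to a nonzero multiple of a negative power of $\lambda$.

**Theorem 1:** Assume (A1)–(A3). There is a nonzero polynomial $\Pi$, depending only on the problem data, such that the following holds whenever $\Pi(\bar\theta)\ne0$. There are a set $W=U\times(0,\bar\lambda)$ as in Lemma 2, a number $\gamma\in(0,1]$, and smooth semialgebraic maps $\zeta_1,\dots,\zeta_J:W\to\mathbb R^N$ whose values are exactly the stationary points of $h_{\theta,\lambda}$. The functions $v_i:=h_{\theta,\lambda}(\zeta_i(\theta,\lambda))$ satisfy $v_1<\dots<v_J$ and, on $W$,

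$$
\nabla_\theta v_i=\lambda(\theta-\zeta_i),\qquad\partial_\lambda v_i=\tfrac12|\zeta_i-\theta|^2, \tag{11}
$$

$$
\lambda(1+|\zeta_i|)^2\le K\lambda^\gamma,\qquad\|D_\theta\zeta_i\|\le K\lambda^{-1/2}, \tag{12}
$$

$$
\lambda|\zeta_i-\zeta_j|\le K|v_i-v_j|. \tag{13}
$$

**Proof:** Let $\mathcal C$ be the set of $(\theta,\lambda,z)$ with $0<\lambda<1$ and $\lambda(\theta-z)\in\partial h(z)$. We have $\eta\in\partial g(z)$ if and only if $z=\operatorname{prox}_g(z+\eta)$. Hence $\mathcal C$ is the image of $(x,\lambda)\in\mathbb R^N\times(0,1)$ under the semialgebraic map defined by

$$
z=\operatorname{prox}_g(x),\qquad\theta=z+\lambda^{-1}(\nabla f(z)+x-z).
$$

Thus $\dim\mathcal C\le N+1$. It follows that the pairs $(\theta,\lambda)$ with infinitely many stationary points form a set with empty interior. For all other pairs, the number of stationary points is uniformly bounded.

Let $\nu(\theta,\lambda)$ be this number, with $\nu:=-1$ if it is infinite. For $i\le\nu$, let $\zeta_i$ be the $i$th stationary point in lexicographic order, and let $v_i$ be its value. For $i>\nu$, set both equal to zero.

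Apply Lemma 2 to $\nu$, the entries of the $\zeta_i$, the functions $v_i$, and the differences $v_i-v_j$. Let $\Pi$ be the product of the finitely many resulting polynomials, and let $W$ be a common domain. The integer-valued function $\nu$ is continuous on $W$, so it equals a constant $J$. Since $W$ is open, $J\ne-1$.

Equation (6) with $\xi=\lambda(\theta-\zeta_i)$ gives (11). In particular, $v_i$ is nonnegative and nondecreasing in $\lambda$, so it is bounded as $\lambda\downarrow0$. By (P2),

$$
\lambda|\zeta_i-\theta|^2=2\lambda\partial_\lambda v_i\le K\lambda^\gamma.
$$

This is the first part of (12). Property (P1), applied to the entries of $\zeta_i$, gives the second part: $\|D_\theta\zeta_i\|\le K|\zeta_i|\le K\lambda^{-1/2}$.

Finally, (11) and (P1) give

$$
\lambda|\zeta_i-\zeta_j|=|\nabla_\theta(v_i-v_j)|\le K|v_i-v_j|.
$$

For $i\ne j$, the difference $v_i-v_j$ is therefore nonzero and has constant sign. We relabel the maps so that $v_1<\dots<v_J$. $\square$

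Fix $\bar\theta$ with $\Pi(\bar\theta)\neq0$. We write $\zeta_i(\lambda):=\zeta_i(\bar\theta,\lambda)$ and $v_i(\lambda):=v_i(\bar\theta,\lambda)$, and call the curves $\zeta_i(\cdot)$ the *branches*.

### C. Transfer functions along a branch

**Theorem 2:** Assume (A1)–(A3). Let $\zeta(\lambda)=(A_r,B_r,C_r)(\lambda)$ be a branch, and put $H_\lambda:=G_{\zeta(\lambda)}$. There are $\gamma>0$ and a stable, strictly proper $G_*$ of McMillan degree at most $r$ such that, as $\lambda\downarrow0$, the following statements hold.

(i) $H_\lambda-G_*=O(\lambda^\gamma)$ uniformly on each bounded subset of $\{\operatorname{Re}s\ge0\}$.

(ii) If $A_r(\lambda)$ is bounded, then $\|H_\lambda-G_*\|_{H^2}+\|H_\lambda-G_*\|_{H^\infty}=O(\lambda^\gamma)$.

(iii) If $S$ is the shift set and $A_r(\lambda)$ is unbounded, then the estimate in (ii) holds with $G_*=0$.

**Proof:** (i) Let $s_1,\dots,s_r$ be the eigenvalues of $A_r(\lambda)$. Write $H_\lambda=M_\lambda/\chi_\lambda$, where

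$$
\chi_\lambda(s):=\frac{\det(sI_r-A_r)}{\det(I_r-A_r)}=\prod_{l=1}^r\frac{s-s_l}{1-s_l}
$$

and $M_\lambda$ is a polynomial matrix of degree at most $r-1$. The coefficients of $\chi_\lambda$ are bounded because $\operatorname{Re}s_l<0$.

The value of the branch is bounded, so $\|H_\lambda\|_{H^2}$ is bounded. Hence $H_\lambda(1),\dots,H_\lambda(r)$ are bounded, and interpolation shows that the coefficients of $M_\lambda$ are bounded. All these coefficients are semialgebraic in $\lambda$. They therefore converge, with error $O(\lambda^\gamma)$, to the coefficients of some $M_*$ and $\chi_*$.

For $\operatorname{Re}s\ge0$, condition (3) gives $|s-s_l|\ge1/\kappa$. Thus $|1-s_l|\le(1+\kappa|1-s|)|s-s_l|$, and

$$
|\chi_\lambda(s)|\ge(1+\kappa|1-s|)^{-r}.
$$

This proves (i) for the stable function $G_*:=M_*/\chi_*$. By Fatou's lemma, $G_*$ is square integrable on the imaginary axis, so it is strictly proper. The block Hankel matrices of the Taylor coefficients of $H_\lambda$ at $s=1$ have rank at most $r$. This bound passes to the limit, so $G_*$ has degree at most $r$.

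(ii) If the eigenvalues are bounded, then $|\chi_\lambda(s)|\ge K^{-1}(1+|s|)^r$ for $\operatorname{Re}s\ge0$. Hence $|H_\lambda(s)-G_*(s)|\le K\lambda^\gamma/(1+|s|)$, which bounds both norms.

(iii) Here $A_r=\bar A-\tau I_r$, and $\tau$ grows like a negative power of $\lambda$. Put

$$
\psi(t):=C_re^{A_rt}B_r,\qquad\tilde\psi(t):=\tau^{-1/2}\psi(t/\tau),\qquad\eta:=\|H_\lambda\|_{H^2}=\|\tilde\psi\|_{L^2}.
$$

Each entry of $\tilde\psi$ solves the scalar differential equation with characteristic polynomial $\det((s+1)I_r-\bar A/\tau)$. This polynomial depends continuously on $1/\tau\in[0,1]$, and its roots have real part at most $-1$.

For a solution $x$, consider $\int_0^\infty x^2dt$, $\int_0^\infty tx^2dt$, and $\int_0^\infty(1+t)|x|dt$. These are positive continuous functions of $1/\tau\in[0,1]$ and of the initial data on the unit sphere. Compactness and homogeneity give $\int t|\tilde\psi|^2dt\ge\eta^2/K$ and $\int(1+t)|\tilde\psi|dt\le K\eta$. Rescaling, we obtain

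$$
\int_0^\infty t|\psi|^2dt\ge\frac{\eta^2}{K\tau},\qquad\int_0^\infty t|\psi|dt\le\frac{K\eta}{\tau^{3/2}},\qquad\int_0^\infty|\psi|dt\le\frac{K\eta}{\tau^{1/2}}. \tag{14}
$$

Both directions $\pm I_r$ are feasible at $A_r$. Stationarity of the branch therefore gives

$$
\int_0^\infty t\,\langle\psi(t)-Ce^{At}B,\psi(t)\rangle\,dt=\lambda\operatorname{tr}(\bar\theta_A-A_r)\le K\lambda\tau.
$$

Since $Ce^{At}B$ is bounded, (14) implies $\eta^2\le K\tau^{-1/2}\eta+K\lambda\tau^2$. Hence $\eta\le K(\tau^{-1/2}+\sqrt\lambda\,\tau)$. By (12), the right-hand side is $O(\lambda^\gamma)$ after decreasing $\gamma$. The last inequality in (14) bounds the $H^\infty$ norm. $\square$

## IV. PROPOSED ALGORITHM AND ITS PROPERTIES

### A. Proposed algorithm

**Algorithm 1** Regularized cyclic block proximal gradient method.

**Input:** $z_1\in\operatorname{dom}g$, a center $\bar\theta\in\mathbb R^N$, $\lambda_1>0$, $a\in(0,1/16]$, and positive integers $\mathrm{iter}_B$ and $\mathrm{iter}_C$.

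For $k=1,2,\dots$, perform the following steps.

1. Set $\lambda_k:=\lambda_1k^{-a}$, $h_k:=h_{\bar\theta,\lambda_k}$, and $x:=z_k$.
2. Update block $B$ of $x$ for $\mathrm{iter}_B$ steps, then block $C$ for $\mathrm{iter}_C$ steps, and then block $A$ once. An update of block $\ell$ is
$$
x_\ell\leftarrow\operatorname{prox}_{g_\ell/L}\Big(x_\ell-\frac{\nabla_\ell f(x)+\lambda_k(x_\ell-\bar\theta_\ell)}L\Big),\qquad L:=L_\ell(x)+\lambda_1.
$$
3. Set $\hat z_k:=x$.
4. Choose any $z_{k+1}$ with $h_k(z_{k+1})\le h_k(\hat z_k)$.

We make three remarks.

(i) Step 2 uses the same gradients as [1] and needs no line search. For the shift set, the update of block $A$ is a projected gradient step in $\alpha$.

(ii) The simplest choice in Step 4 is $z_{k+1}=\hat z_k$. The random search for $\alpha$ in [1, Algorithm 4], applied to $h_k$, is also allowed.

(iii) If $\bar\theta$ is drawn from any distribution with a density, then $\Pi(\bar\theta)\ne0$ with probability one. The polynomial $\Pi$ is never computed. By Lemma 3 below, $h(z_k)\le h(z_1)+\frac{\lambda_1}2|z_1-\bar\theta|^2$, so a small random perturbation of $z_1$ is a natural center.

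### B. Global convergence

Define $E_k:=h_k(z_k)$ and $\delta_k:=h_k(z_k)-h_k(z_{k+1})$.

**Lemma 3:** Assume (A1) and (A2), and let $\bar\theta$ be arbitrary. Then

$$
\delta_k\ge0,\qquad0\le E_{k+1}\le E_k-\delta_k,\qquad1+|z_k|\le K\lambda_k^{-1/2}. \tag{15}
$$

Moreover, there is $\xi_k\in\partial h_k(\hat z_k)$ such that

$$
|\hat z_k-z_k|\le K\sqrt{\delta_k},\qquad|\xi_k|\le K(1+|z_k|)^4\sqrt{\delta_k}\le K\lambda_k^{-2}\sqrt{\delta_k}. \tag{16}
$$

Every limit point of $\{z_k\}$ is a stationary point of Problem 1.

**Proof:** Put $f_k:=f+\frac{\lambda_k}2|\cdot-\bar\theta|^2$. An update $x\to x^+$ of block $\ell$ satisfies

$$
-\nabla_\ell f_k(x)-L(x_\ell^+-x_\ell)\in\partial g_\ell(x^+_\ell). \tag{17}
$$

By Lemma 1, $L$ is a block Lipschitz constant of $\nabla_\ell f_k$. Adding the descent lemma [17] to the subgradient inequality from (17) gives

$$
h_k(x)-h_k(x^+)\ge\frac L2|x^+-x|^2\ge\frac{\lambda_1}2|x^+-x|^2.
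$$

Together with $h_{k+1}\le h_k$ and $h\ge0$, this proves (15). It also shows that the updates in Step 2 have total length at most $K\sqrt{\delta_k}$, which is bounded.

For each $\ell$, let $x\to x^+$ be the last update of that block, and define

$$
(\xi_k)_\ell:=\nabla_\ell f_k(\hat z_k)-\nabla_\ell f_k(x)-L(x_\ell^+-x_\ell).
$$

Then $\xi_k\in\partial h_k(\hat z_k)$ by (17), and (9) gives (16).

Finally, $\sum\delta_k<\infty$. If $z_k\to z_*$ along a subsequence, then (16) gives $\hat z_k\to z_*$ and $\xi_k\to0$ along it. Since $\lambda_k\to0$ and $\partial g$ has a closed graph, $0\in\partial h(z_*)$. $\square$

Stationarity of limit points thus needs neither (A3) nor a generic center. With these two assumptions, we obtain the main result.

**Theorem 3:** Assume (A1)–(A3), and let $\Pi(\bar\theta)\ne0$, where $\Pi$ is the polynomial in Theorem 1. There is $\rho>0$, depending only on the problem data, $\bar\theta$, and $a$, such that every sequence generated by Algorithm 1, from every $z_1\in\operatorname{dom}g$, has the following properties.

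(i) There is one branch $\zeta_i$ with $|z_k-\zeta_i(\lambda_k)|=O(\lambda_k^{3/2})$.

(ii) There is a stable, strictly proper $G_*$ of McMillan degree at most $r$ such that $G_{z_k}-G_*=O(k^{-\rho})$ uniformly on each bounded frequency interval. If $S$ is the shift set (4) or is compact, then

$$
\|G_{z_k}-G_*\|_{H^2}+\|G_{z_k}-G_*\|_{H^\infty}=O(k^{-\rho}).
$$

(iii) With $h_*:=\lim E_k$,

$$
|h(z_k)-h_*|+|\hat z_k-z_k|+(1+|\hat z_k|)\operatorname{dist}(0,\partial h(\hat z_k))=O(k^{-\rho}).
$$

(iv) Either $|z_k|\to\infty$, or $|z_k-z_*|=O(k^{-\rho})$ for a stationary point $z_*$ of Problem 1 with $G_{z_*}=G_*$.

**Proof:** Throughout, $k$ is sufficiently large. In particular, $\lambda_k<\bar\lambda<1$. Put $e_{k,i}:=E_k-v_i(\lambda_k)$.

*Step 1: Drift of the branch values.* Since $a\le1/16$, we have $1/k=O(\lambda_k^{16})$. By (11) and (12), $0\le v_i'(\lambda)\le K/\lambda$. Hence, for a fixed $K_1>0$,

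$$
v_i(\lambda_k)-v_i(\lambda_{k+1})\le K\log(\lambda_k/\lambda_{k+1})\le K_1\lambda_k^{16}.
$$

By (15), every $i$ therefore satisfies

$$
e_{k+1,i}\le e_{k,i}-\delta_k+K_1\lambda_k^{16}. \tag{18}
$$

*Step 2: A small decrease places the iterate near a branch.* Suppose that $\delta_k\le\lambda_k^7$, and put $\theta_k:=\bar\theta+\xi_k/\lambda_k$. Then $\hat z_k$ is an exact stationary point of $h_{\theta_k,\lambda_k}$. By (16),

$$
|\theta_k-\bar\theta|\le K\lambda_k^{-3}\sqrt{\delta_k}\le K\lambda_k^{1/2},
$$

so $\theta_k\in U$. Theorem 1 gives $\hat z_k=\zeta_j(\theta_k,\lambda_k)$ for some $j=j(k)$. For $\theta$ on the segment from $\theta_k$ to $\bar\theta$, inequality (12) yields

$$
|\zeta_j(\theta,\lambda_k)-\hat z_k|\le K\lambda_k^{-7/2}\sqrt{\delta_k}.
$$

The function $\theta\mapsto h_{\theta,\lambda_k}(\hat z_k)-v_j(\theta,\lambda_k)$ vanishes at $\theta_k$. By (11), its gradient is $\lambda_k(\zeta_j(\theta,\lambda_k)-\hat z_k)$. Integration along the segment gives

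$$
|h_k(\hat z_k)-v_j(\lambda_k)|\le K\lambda_k^{-11/2}\delta_k.
$$

Using $0\le E_k-h_k(\hat z_k)\le\delta_k$ and (16), we conclude that

$$
|z_k-\zeta_{j(k)}(\lambda_k)|\le K\lambda_k^{-7/2}\sqrt{\delta_k},\qquad|e_{k,j(k)}|\le K\lambda_k^{-11/2}\delta_k. \tag{19}
$$

*Step 3: A barrier above each branch value.* Call $k$ *slow* if $\delta_k\le2K_1\lambda_k^{16}$. There are infinitely many slow indices, because $\sum\delta_k<\infty$ and $\sum\lambda_k^{16}=\infty$. Fix an irrational $b\in(10,21/2)$, and put $\sigma_k:=\lambda_k^b$. At slow indices, (19) gives

$$
|e_{k,j(k)}|\le K\lambda_k^{21/2}=o(\sigma_k). \tag{20}
$$

We claim that, for every $i$ and all large $k$,

$$
e_{k,i}\le\sigma_k\quad\Longrightarrow\quad e_{k+1,i}\le\sigma_{k+1}. \tag{21}
$$

If $k$ is not slow, then (18) gives $e_{k+1,i}\le\sigma_k-K_1\lambda_k^{16}$. This is at most $\sigma_{k+1}$, because $\sigma_k-\sigma_{k+1}=O(\sigma_k/k)=o(\lambda_k^{16})$.

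If $k$ is slow and $j=j(k)$, then (20) gives

$$
v_j(\lambda_k)-v_i(\lambda_k)=e_{k,i}-e_{k,j}\le2\sigma_k.
$$

The exponents in (10) are rational and $b$ is not. Thus each of the finitely many ratios $(v_j(\lambda)-v_i(\lambda))/\lambda^b$ tends to $0$, $-\infty$, or $+\infty$. For large $k$, the last display excludes $+\infty$, and so $v_j(\lambda_k)-v_i(\lambda_k)\le\sigma_k/4$. By (18) and (20),

$$
e_{k+1,i}\le\sigma_k/4+o(\sigma_k)\le\sigma_{k+1}.
$$

This proves (21).

*Step 4: Selection of one branch.* Let $i$ be the smallest index such that $e_{k,i}\le\sigma_k$ for infinitely many $k$. It exists by (20). By (21), the inequality then holds for all large $k$.

At a large slow index, (20) and the minimality of $i$ imply $j(k)\ge i$. Hence $e_{k,i}\ge e_{k,j(k)}\ge-\sigma_k$. If $k$ is not slow, let $k'>k$ be the next slow index. By (18), $e_{k,i}\ge e_{k',i}\ge-\sigma_{k'}\ge-\sigma_k$. Therefore

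$$
|e_{k,i}|\le\sigma_k\le\lambda_k^{10}\qquad\text{for all large }k. \tag{22}
$$

Now (18) gives $\delta_k\le3\lambda_k^{10}$, so Step 2 applies to every large $k$. From (19) and (22),

$$
|z_k-\zeta_{j(k)}(\lambda_k)|\le K\lambda_k^{3/2},\qquad|v_{j(k)}(\lambda_k)-v_i(\lambda_k)|\le K\lambda_k^{9/2}.
$$

By (13), $|\zeta_{j(k)}(\lambda_k)-\zeta_i(\lambda_k)|\le K\lambda_k^{7/2}$. This proves (i).

*Step 5: The remaining statements.* Since there are finitely many branches, one exponent $\gamma\in(0,1/2]$ serves in (12), in Theorem 2, and as a convergence rate for every bounded branch. Put $\rho:=a\gamma$.

On the segment from $z_k$ to $\zeta_i(\lambda_k)$, inequalities (9), (12), and (15) give $\|DG_z\|\le K/\lambda_k$. By (i), $G_{z_k}-G_{\zeta_i(\lambda_k)}=O(\lambda_k^{1/2})$ in both $H^2$ and $H^\infty$. Theorem 2 now gives (ii).

By (16), $|\hat z_k-z_k|=O(\lambda_k^5)$ and $|\xi_k|=O(\lambda_k^3)$. Since $\xi_k-\lambda_k(\hat z_k-\bar\theta)\in\partial h(\hat z_k)$, part (i) and (12) give

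$$
(1+|\hat z_k|)\operatorname{dist}(0,\partial h(\hat z_k))\le K\lambda_k(1+|\hat z_k|)^2=O(\lambda_k^\gamma).
$$

Similarly, (22) gives $h(z_k)=v_i(\lambda_k)+O(\lambda_k^\gamma)$ and $v_i(\lambda_k)\to h_*$. Integrating $v_i'(\lambda)=O(\lambda^{\gamma-1})$ shows that $v_i(\lambda_k)-h_*=O(\lambda_k^\gamma)$. This proves (iii).

Finally, either $|\zeta_i(\lambda)|\to\infty$, or $\zeta_i(\lambda)$ converges with error $O(\lambda^\gamma)$. Part (i) and Lemma 3 give (iv). $\square$

In particular, for a fixed center with $\Pi(\bar\theta)\ne0$, only finitely many limits $G_*$ occur over all initial models.

### C. Convergence of the matrices

The first corollary gives conditions that exclude divergence in Theorem 3(iv).

**Corollary 1:** Under the assumptions of Theorem 3, suppose that $S$ is compact, or that $S$ is the shift set and $G_*\ne0$. Then $z_k$ converges to a stationary point in each of the following cases.

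(a) The functions $g_B$ and $g_C$ are coercive.

(b) They are indicator functions of cones, and $G_z\ne0$ for every $z\in\operatorname{dom}g$ with $B_r\ne0$ and $C_r\ne0$.

(c) The set $S$ is the shift set, $\tilde A_r$ is diagonalizable, and $g_B=g_C=0$.

For the shift set, $G_*\ne0$ holds as soon as $E_k<\frac12\|G\|_{H^2}^2$ for some $k$.

**Proof:** By Theorem 2(iii) or compactness, $A_r(\lambda)$ is bounded on the selected branch, so it converges to some $A_*\in S$. Case (a) follows because $h(z_k)\le E_1$.

In the other cases, suppose that $(B_r,C_r)(\lambda)$ is unbounded. Its normalization converges to a unit vector $(\bar B,\bar C)$. Since $H_\lambda$ is bounded in $H^2$, we have $\bar C(sI_r-A_*)^{-1}\bar B=0$.

Take $T=I_r$ in case (b), and any $T$ commuting with $\tilde A_r$ in case (c). Then $h$ is constant along $t\mapsto(A_r,e^{tT}B_r,C_re^{-tT})$. By (6),

$$
\langle B_r-\bar\theta_B,TB_r\rangle=\langle C_r-\bar\theta_C,C_rT\rangle,
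$$

and so $\langle\bar B,T\bar B\rangle=\langle\bar C,\bar CT\rangle$. The choice $T=I_r$ gives $|\bar B|=|\bar C|\ne0$, which contradicts (b).

In case (c), the reachable subspace of $(\tilde A_r,\bar B)$ has an invariant complement. The associated projector $T$ onto the reachable subspace commutes with $\tilde A_r$ and satisfies $T\bar B=\bar B$ and $\bar CT=0$. This gives $\bar B=0$, again a contradiction. $\square$

The second corollary uses the freedom in Step 4.

**Corollary 2:** Under the assumptions of Theorem 3, let $a\le\min\{1/16,1/N\}$. Let $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, and suppose that Step 4 also ensures

$$
h_k(z_{k+1})\le h_k(\operatorname{prox}_g(\omega_k)).
$$

Then, almost surely, $h_*=\inf h$, and $z_k$ converges if and only if Problem 1 has a global minimizer. In that case the limit is a global minimizer.

**Proof:** The function $\Theta:=h\circ\operatorname{prox}_g$ is locally Lipschitz, because $\operatorname{prox}_g$ is nonexpansive and the Moreau envelope of $g$ is continuously differentiable [17].

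The range of $\operatorname{prox}_g$ is $\operatorname{dom}\partial g$. For $z\in\operatorname{dom}g$, the points $\operatorname{prox}_{tg}(z)$ lie in this range, tend to $z$ as $t\downarrow0$, and do not increase $g$. Hence $\inf\Theta=\inf h$.

Almost surely, every point of $\mathbb R^N$ is a limit point of $\{\omega_k\}$. Since $E_{k+1}\le h_k(\operatorname{prox}_g(\omega_k))$, we obtain $h_*=\inf h$. If $z_k$ converges, its limit is a minimizer by lower semicontinuity.

Conversely, let $z^\circ$ be a minimizer. Then $z^\circ=\operatorname{prox}_g(\omega^\circ)$ with $\omega^\circ:=z^\circ-\nabla f(z^\circ)$. The independent events $|\omega_k-\omega^\circ|\le\lambda_k$ have probabilities at least $\lambda_k^N/K$, and these have an infinite sum. By the Borel–Cantelli lemma, almost surely infinitely many of them occur. At these indices,

$$
\min h+\frac{\lambda_{k+1}}2|z_{k+1}-\bar\theta|^2\le E_{k+1}\le\min h+K\lambda_k.
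$$

Thus $\{z_k\}$ has a bounded subsequence, and Theorem 3(iv) gives convergence. $\square$

Corollary 2 is asymptotic. It does not claim that the random search is efficient.

## V. EXAMPLES

Both examples use the shift set with $0<\epsilon\le1$ and a diagonalizable $\tilde A_r$. In each, a nonempty set $\{h<h_0\}$ contains no stationary point. Hence no descent method started in this set converges to a stationary point, and the compactness hypothesis of [1, Theorem 3] cannot simply be deleted. For Algorithm 1 with $\Pi(\bar\theta)\ne0$ and $E_1<h_0$, Theorem 3 shows that the matrices tend to infinity while the transfer functions converge in $H^2$ and $H^\infty$.

### A. A path network with two sensed nodes

Let $\tilde A_r=-I_3-\mathcal L$, where $\mathcal L$ is the Laplacian of the path on three nodes. Its eigenvalues are $-1,-2,-4$, with eigenvectors

$$
w_1=(1,1,1)^\top,\qquad w_2=(1,0,-1)^\top,\qquad w_3=(1,-2,1)^\top.
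$$

Let $B_r\in\mathbb R^{3\times1}$ be free, and require the third column of $C_r\in\mathbb R^{2\times3}$ to vanish. This is a support constraint of the type used in [1, Section V]. Take

$$
G(s)=\Big(\frac1{s+1}+\frac1{s+2},\ \frac1{s+4}\Big)^\top.
$$

For $\eta>0$, choose $\alpha=0$ and

$$
B_r=\frac23w_1+w_2-\frac1{2\eta}w_3,\qquad C_r=\begin{pmatrix}1&1/2&0\\0&\eta&0\end{pmatrix}.
$$

Then $G_z-G=\big(0,\frac{2\eta}{3(s+1)}\big)^\top$, so $\inf h=0$.

If $G_z=G$, the poles force $\alpha=0$. The residues at $-1$ and $-2$ then force the second row of $C_r$ to annihilate $w_1$ and $w_2$. Since its third entry is zero, this row vanishes, which is a contradiction. Thus the infimum is not attained.

Every stationary point is a critical point of $f$ on one of the two parts $\{\tau>0\}$ and $\{\tau=0\}$ of the feasible set. By the semialgebraic Sard theorem, there are finitely many stationary values. They are all positive, which gives $h_0>0$.

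### B. An open set of signed networks

This example adapts a degeneration known in weighted rank-one approximation [9]. Let

$$
\tilde A_r=\begin{pmatrix}-1&0\\1&-2\end{pmatrix},\qquad B_r=\operatorname{diag}(b_1,b_2),\qquad C_r=\operatorname{diag}(c_1,c_2),
$$

with the constraints $b_i,c_i\ge0$. With $\varphi_i:=1/(s+i-\alpha)$, we have

$$
G_z=\begin{pmatrix}c_1b_1\varphi_1&0\\c_2b_1\varphi_1\varphi_2&c_2b_2\varphi_2\end{pmatrix}.
$$

We consider original systems near

$$
G^0:=\begin{pmatrix}\frac1{s+1}&0\\-\frac1{(s+1)(s+2)}&\frac1{s+2}\end{pmatrix}.
$$

The squared $H^2$ norms of $G^0_{11}$, $G^0_{22}$, and $G^0_{21}$ are $1/2$, $1/4$, and $1/12$. The choice $\alpha=0$, $b_1=\eta$, $c_1=1/\eta$, $b_2=c_2=1$ gives $\|G^0-G_z\|_{H^2}^2=(1+\eta)^2/12$.

Let $\Omega$ be the set of feasible $z$ with $\|G^0-G_z\|_{H^2}^2<1/5$. On $\Omega$, both diagonal entries of $G_z$ are nonzero, so all four gains are positive. Moreover, $\alpha$ lies in a compact interval of feasible shifts, because

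$$
\min_t\|G^0_{22}-t\varphi_2\|_{H^2}^2=\frac14-\frac{2(2-\alpha)}{(4-\alpha)^2}\to\frac14\qquad(\alpha\to-\infty).
$$

On this interval, $\langle G^0_{21},\varphi_1\varphi_2\rangle_{H^2}$ is negative and bounded away from zero, since the two impulse responses have opposite signs.

Now let $G$ be any stable system, of any order, that is sufficiently close to $G^0$ in $H^2$. Then $\{h<1/12\}$ is a nonempty subset of $\Omega$, and $\langle G_{21},\varphi_1\varphi_2\rangle_{H^2}<0$ on $\Omega$. The feasible change $(b_1,c_1)\mapsto(tb_1,c_1/t)$ affects only the $(2,1)$ entry of $G_z$. The derivative of $h$ at $t=1$ is

$$
\langle(G_z)_{21}-G_{21},(G_z)_{21}\rangle_{H^2}>0.
$$

By (6), the set $\{h<1/12\}$ contains no stationary point.

## VI. CONCLUSION

For semialgebraic constraints and almost every center, a vanishing quadratic term removes the compactness and diagonalizability assumptions from the convergence theory of reduced model reconstruction. For the problem of [1], the transfer functions converge in $H^2$ and $H^\infty$ from every initial model. The iterates are asymptotically stationary, and they converge to a stationary point unless they tend to infinity. The examples show that this exception is necessary.

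When the matrices diverge, the limit $G_*$ need not have a structured realization, although every iterate has one. The exponent $\rho$ is not explicit, and the bound $a\le1/16$ has not been optimized. We do not know whether the transfer functions of the unregularized method always converge.

## APPENDIX

### A. Semialgebraic facts

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use the following facts from [18].

1. Sets and functions defined by first-order formulas in semialgebraic data are semialgebraic.
2. Semialgebraic maps do not increase dimension.
3. If $\mathcal C\subset\mathbb R^M\times\mathbb R^{M'}$ is semialgebraic, its finite fibers over $\mathbb R^M$ have bounded cardinality. If $\dim\mathcal C\le M$, the points with infinite fibers form a set with empty interior.
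4. The graph of a semialgebraic function on an open set lies in the zero set of a nonzero polynomial. The function is continuous outside the zero set of another nonzero polynomial.
5. A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values.

### B. Proof of Lemma 2

Let $F(\theta,\lambda,T)$ be a nonzero polynomial that vanishes on the graph of $\phi$. Let $D_1(\theta,\lambda)$ be a nonzero polynomial outside whose zero set $\phi$ is continuous. Let $F_0$ be the product of the distinct irreducible factors of $F$ that involve $T$, omitting $T$ itself.

Define $D(\theta,\lambda)$ as the product of the following nonzero polynomials:

- $D_1$;
- the factors of $F$ that do not involve $T$;
- if $F_0\ne1$, the leading coefficient, constant coefficient, and discriminant of $F_0$ as a polynomial in $T$.

Write $D=\lambda^eD_0$ with $D_0(\cdot,0)\not\equiv0$, and put $\Pi:=D_0(\cdot,0)$.

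Suppose that $\Pi(\bar\theta)\ne0$. Choose a complex ball $V$ centered at $\bar\theta$ and $\bar\lambda\in(0,1)$ such that $D_0$ has no zero on the closure of $V\times\{|\lambda|<\bar\lambda\}$. On $V\times\{0<|\lambda|<\bar\lambda\}$, the roots of $F_0$ are simple and nonzero. This domain has fundamental group $\mathbb Z$. After the substitution $\lambda=t^d$ with $d:=(\deg_TF_0)!$, the roots are therefore single-valued holomorphic functions $\psi(\theta,t)$.

The leading and constant coefficients of $F_0$ divide $D$. Each is thus a power of $\lambda$ times a function bounded away from zero. Cauchy's bound for roots shows that $\psi$ and $1/\psi$ grow at most like a power of $1/|t|$. By Riemann's extension theorem,

$$
\psi=t^jw,\qquad1/\psi=t^{j'}\tilde w,
$$

where $j$ and $j'$ are integers, and $w$ and $\tilde w$ are holomorphic across $t=0$ and do not vanish identically there. The identity $t^{j+j'}w\tilde w=1$ forces $j+j'=0$. Hence $w(\bar\theta,0)\ne0$.

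Put $U:=V\cap\mathbb R^N$. On the connected set $U\times(0,\bar\lambda)$, the function $\phi$ is a continuous root of $TF_0$, whose roots are distinct. Therefore $\phi$ either vanishes identically or coincides with a single $\psi$. In the latter case, $w$ is real for real $\theta$ and $t>0$, so it is real analytic. This gives (10) with $q=j/d$. $\square$
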